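# The Price of Omitting Less-Noisy Conditions in Multi-User Interference Channels

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Farsani and Khandani gave a single-letter outer bound on the sum-rate capacity of a $K$-user Interference Channel (IC) under a chain of $K-1$ less-noisy conditions. They proved it tight when a stronger condition holds for every pair of receivers. We study what remains when the chain is kept but the pairwise conditions on the edges of a graph $G$ are omitted. Let $\rho(G)$ be the worst ratio of the bound to the sum-rate capacity over discrete memoryless channels. We prove that $\max\{\omega,\frac12\sqrt{\chi_f}\}\le\rho\le\chi_f$, where $\omega$ and $\chi_f$ are the clique number and the fractional chromatic number of $G$. The upper bound is attained for perfect graphs and is approached by large blow-ups of every graph. The exponent $1/2$ in the lower bound is best possible. If each condition is omitted independently with a fixed probability in $(0,1)$, then $\rho=\Theta(K/\log K)$ with high probability. The converses for our examples hold for arbitrary codes.**

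## I. INTRODUCTION

Most exact capacity results for ICs with many users rest on an ordering of the receivers. A natural question is how much of the ordering is needed. If a few comparisons fail, one would hope that the capacity formula is still nearly correct.

The sum-rate capacity is known for degraded Gaussian ICs [1], for certain triangular Gaussian ICs [2], for many-to-one channels with noisy interference [3], and for discrete channels close to a regular interference-free channel [4]. The work closest to ours is that of Farsani and Khandani [5]. Their first theorem derives a single-letter outer bound from $K-1$ conditions on consecutive receivers. Their second shows that successive decoding achieves this bound under $\binom K2$ stronger conditions, one for each pair of receivers. To our knowledge, the tightness of the bound under an arbitrary subset of the pairwise conditions has not been studied.

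In this paper, the omitted conditions form the edges of a graph $G$, and $\rho(G)$ is the largest factor by which the bound can exceed the sum-rate capacity of a discrete memoryless channel. We obtain four results.

- An elementary argument gives $\omega(G)\le\rho(G)\le\chi_f(G)$. In particular, omitting any single condition costs exactly a factor of two in the worst case (Theorem 1).
- Every graph satisfies $\rho(G)\ge\frac12\sqrt{\chi_f(G)}$. Thus a family of hypotheses guarantees a constant factor if and only if its graphs have bounded fractional chromatic number. If each vertex is replaced by many copies, $\rho$ tends to $\chi_f$ (Theorem 2).
- Either some $k$ receivers are all compared with the same $k$ later receivers, or $\rho(G)\ge K/(5k-2)$. Consequently, keeping a random 99% of the conditions still leaves a ratio of order $K/\log K$, against $K$ when none is kept (Theorem 3).
- The square root cannot be replaced by a larger power. For certain graphs with $\chi_f\ge K^{1-\delta}$, a repetition scheme comes within a factor $O(\sqrt K\log^3K)$ of the bound on every channel of the class (Theorem 4).

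Bounds of the first kind are familiar from index coding and topological interference management [6], [7]. For random graphs, the order $K/\log K$ is known for scalar linear index codes [8]. Our main task is to control all codes, of all lengths. We do so with the collision argument behind the aligned image sets of Davoodi and Jafar [9]. It gives an entropy counterpart of the matroid description of linear schemes due to Naderializadeh, El Gamal and Avestimehr [10]. That repetition can outperform scheduling was observed in [11]. Our scheme combines this idea with the maximal decodable sets of [12] and the graphs of Frankl–Wilson and Alon [13], [14].

Section II contains the definitions and three lemmas, which are proved in the appendices. Section III contains the theorems.

## II. PRELIMINARIES

Logarithms are binary unless a base is shown, and $[n]=\{1,\dots,n\}$. We write $X_A=(X_l)_{l\in A}$ and $X_{>l}=(X_{l+1},\dots,X_K)$. For a set $S$ of time indices, $X_{l,S}=(X_{l,t})_{t\in S}$.

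We consider memoryless $K$-user ICs $\mathbb P(y_1,\dots,y_K|x_1,\dots,x_K)$ with finite alphabets. The sum-rate capacity, under vanishing average error probability, is $\mathcal C_{sum}$. Below, $U\to X_{[K]}\to Y_{[K]}$ is a Markov chain. The *chain conditions* are

$$I(U;Y_l|X_{\ge l})\le I(U;Y_{l-1}|X_{\ge l})\quad\text{for all }P_{UX_1\dots X_{l-1}}P_{X_l}\cdots P_{X_K},\quad l=2,\dots,K.\tag{1}$$

The *pairwise condition* for $j<l$ is

$$I(U;Y_l|X_{>l})\le I(U;Y_j|X_{>l})\quad\text{for all }P_{UX_1\dots X_l}P_{X_{l+1}}\cdots P_{X_K}.\tag{2}$$

Define

$$\mathcal B=\max_{P_{X_1}\cdots P_{X_K}}\sum_{l=1}^K I(X_l;Y_l|X_{>l}).\tag{3}$$

By [5, Th. 1], the conditions (1) imply $\mathcal C_{sum}\le\mathcal B$. By [5, Th. 2], equality holds if (2) is satisfied for all pairs. The time-sharing variable in [5] does not change (3), since there are no input costs.

***Definition 1.*** *For a graph $G$ on $[K]$, let $\mathcal F(G)$ be the class of channels with $\mathcal B>0$ that satisfy (1), and satisfy (2) for every non-adjacent pair $j<l$. Put*

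$$\rho(G)=\sup_{\mathcal F(G)}\ \mathcal B/\mathcal C_{sum}.$$

Let $N(j)$ be the set of neighbors of $j$ that are larger than $j$, and let $M(j)=\{j,\dots,K\}\setminus N(j)$. The clique number and the independence number are denoted by $\omega$ and $\alpha$. We use the dual form of the fractional chromatic number: $\chi_f(G)$ is the largest total of nonnegative vertex weights under which every independent set has weight at most one. The maximum is attained by rational weights, and $\chi_f(G)\ge K/\alpha(G)$.

A *rank function* is a nondecreasing submodular set function $r$ with $r(\emptyset)=0$. We write $r(S|Z)=r(S\cup Z)-r(Z)$, which is nonincreasing in $Z$. The polymatroid of $r$ is the set of vectors $x\ge0$ such that $\sum_{t\in S}x_t\le r(S)$ for all $S$. We use the *sum theorem* [15, Ch. 44]: the polymatroid of a sum of rank functions is the Minkowski sum of their polymatroids.

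For a channel in $\mathcal F(G)$, fix a distribution attaining (3) and define

$$b_l=I(X_l;Y_l|X_{>l}),\qquad f_j(A)=I\big(X_A;Y_j\,\big|\,X_{\{j,\dots,K\}\setminus A}\big),\quad A\subseteq\{j,\dots,K\}.\tag{4}$$

***Lemma 1.*** *Each $f_j$ is a rank function, and $f_j(A)\ge\sum_{l\in A\cap M(j)}b_l$.*

*Proof of Lemma 1)* See Appendix A. ■

Our coding schemes use i.i.d. random codebooks drawn from this distribution. An *idle* user sends a random sequence known to all receivers. Receiver $j$ always treats users $1,\dots,j-1$ as noise. Suppose that it also treats $E\subseteq\{j,\dots,K\}$ as noise, wishes to decode a disjoint set $D\subseteq\{j,\dots,K\}$, and knows the codewords of the remaining users. By the multiple access coding theorem [16], its error probability, averaged over the codebooks, vanishes if

$$\sum_{l\in A}R_l<f_j(A|E)\quad\text{for all nonempty }A\subseteq D.\tag{5}$$

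The next lemma is used in the converses. It says that hashing a sequence symbol by symbol either retains a symbol or fills the output alphabet, up to one bit per symbol.

***Lemma 2.*** *Let $V^n$ be a random sequence over a finite set $\mathcal V$. Let $F_1,\dots,F_n:\mathcal V\to\{0,1\}^w$ be independent random maps, independent of $V^n$, with $\Pr[F_t(v)=F_t(v')]=2^{-w}$ whenever $v\ne v'$. Then there is a set $T\subseteq[n]$, which is a function of $V^n$, such that*

$$H\big(F_1(V_1),\dots,F_n(V_n)\,\big|\,F^n\big)\ge H(V_T|T)+w\,\mathbb E\big[n-|T|\big]-n.\tag{6}$$

*Proof of Lemma 2)* See Appendix B. ■

The last lemma supplies the graphs for Theorem 4.

***Lemma 3.*** *For every $\delta>0$ there is a constant $c$ such that, for infinitely many $d$, there are a graph $\Gamma$ on $[d]$ and sets $Q_1,\dots,Q_h\subseteq[d]$, $1\le h\le c\log d$, with the following properties:*

1. *$\alpha(\Gamma)\,\omega(\Gamma)\le d^\delta$.*
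2. *Whenever $s$ and $s'$ are adjacent, some $Q_i$ contains $s'$ and consists only of neighbors of $s$.*

*Proof of Lemma 3)* See Appendix C. ■

## III. MAIN RESULTS

We first give the elementary bounds. We then construct channels whose capacity is controlled by a problem on rank functions, and bound the value of that problem in two ways. Finally, we present the repetition scheme.

***Theorem 1.*** *For every graph $G$,*

$$\omega(G)\le\rho(G)\le\chi_f(G).\tag{7}$$

*In particular, $\rho(G)=\omega(G)$ if $G$ is perfect.*

*Proof of Theorem 1)* Take a channel in $\mathcal F(G)$ and an independent set $S$. Let all users outside $S$ be idle. For $j\in S$ we have $S\cap\{j,\dots,K\}\subseteq M(j)$. By Lemma 1 and (5), receiver $j$ can decode this set at rates arbitrarily close to the $b_l$. Hence $\sum_{l\in S}b_l\le\mathcal C_{sum}$ for every independent set $S$. The definition of $\chi_f$ gives $\mathcal B\le\chi_f(G)\,\mathcal C_{sum}$.

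For the lower bound, let $Q$ be a clique. Give the users in $Q$ binary inputs and all other users constant inputs. Set

$$Y_j=\bigoplus_{l\in Q,\ l\ge j}X_l\quad(j\in Q),\qquad Y_j=X_{>j}\quad(j\notin Q).$$

The left side of (1) is zero. Consider a non-adjacent pair $j<l$. If $l\notin Q$, the left side of (2) is zero. Otherwise $j\notin Q$, and $Y_j$ determines $Y_l$. The channel therefore belongs to $\mathcal F(G)$, and $\mathcal B=|Q|$.

After decoding its own message, the first receiver in $Q$ can reconstruct the output of the next one. Continuing in this way, it decodes all messages from a binary output. Thus $\mathcal C_{sum}\le1$. ■

***Corollary 1.*** *Assume the chain conditions (1).*

1. *If exactly one pairwise condition is omitted, then $\rho=2$.*
2. *If (2) is assumed exactly for the pairs with $l-j\le d$, then $\rho=\lceil K/(d+1)\rceil$.*
3. *For a positive integer $s$, at least $K(K-s)/(2s)$ pairwise conditions are needed to ensure $\rho\le s$. If $s$ divides $K$, a suitable set of this size suffices.*

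*Proof of Corollary 1)* The first claim is immediate. For the second, the vertices $1,d+2,2d+3,\dots$ form a clique, and blocks of $d+1$ consecutive vertices are independent. For the third, $\rho\le s$ forces $\omega\le s$, so $G$ has at most $(1-1/s)K^2/2$ edges by Turán's theorem. The balanced complete $s$-partite graph attains this number and has $\chi_f=s$. ■

Cliques say little about a general graph, because $\chi_f$ can be arbitrarily large even when $\omega=2$. To go further we need the following notion.

***Definition 2.*** *Fix $G$ and weights $w_1,\dots,w_K\ge0$. A profile of length $n$ consists of rank functions $r_1,\dots,r_K$ on $[n]$, with $r_l(\{t\})\le w_l$ for all $l,t$, and sets $S_1,\dots,S_K\subseteq[n]$ such that*

$$\sum_{l\in N(j)}r_l(S_j|Z)\le w_j\,|S_j\setminus Z|\quad\text{for all }j\in[K],\ Z\subseteq[n].\tag{8}$$

*Its value is $\frac1n\sum_j r_j(S_j)$.*

Informally, $r_l(S)$ is the entropy of the symbols that user $l$ sends at the times in $S$. The set $S_j$ consists of the times at which receiver $j$ is not overwhelmed by interference.

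***Lemma 4.*** *Let the weights be rational and not all zero, and let $\theta>0$. If every profile, of every length, has value at most $\theta$, then $\rho(G)\ge\theta^{-1}\sum_jw_j$.*

*Proof of Lemma 4)* Choose a positive integer $L$ such that all $Lw_j$ are integers, and let $\mathcal X_j=\{0,1\}^{Lw_j}$. In every channel use, and for every $j$, draw an independent uniformly random map $F_j:\prod_{l\in N(j)}\mathcal X_l\to\mathcal X_j$. The outputs are

$$Y_j=\big(F_j,\ V_j,\ X_{M(j)\setminus\{j\}}\big),\qquad V_j=X_j\oplus F_j(X_{N(j)}).\tag{9}$$

The law of $Y_l$ depends only on $X_{\ge l}$, so the left side of (1) is zero. The left side of (2) equals $I(U;X_l|X_{>l})$, and $X_l$ is a component of $Y_j$ whenever $j<l$ are non-adjacent. Hence the channel belongs to $\mathcal F(G)$. Uniform inputs give $\mathcal B=L\sum_jw_j$.

Now let $X_1^n,\dots,X_K^n$ be the independent inputs of any code. The last component of $Y_j^n$ is independent of $(X_j^n,F_j^n,V_j^n)$, so

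$$I(X_j^n;Y_j^n)=H(V_j^n|F_j^n)-H(V_j^n|F_j^n,X_j^n).\tag{10}$$

Apply Lemma 2 to the sequence $X_{N(j)}^n$ and the maps $F_j^n$, and call the resulting set $T_j$. Put $\mathbf T=(T_1,\dots,T_K)$, so that $H(\mathbf T)\le Kn$. For each value $\tau$ of $\mathbf T$ define

$$r_l^\tau(S)=\frac1LH(X_{l,S}|\mathbf T=\tau),\qquad \phi_j^\tau(S)=w_j(n-|S|)+\sum_{l\in N(j)}r_l^\tau(S),$$

and let $S_j^\tau$ minimize $\phi_j^\tau$. Submodularity, followed by a comparison of $S_j^\tau$ with $S_j^\tau\cap Z$, gives

$$\sum_{l\in N(j)}r_l^\tau(S_j^\tau|Z)\le\sum_{l\in N(j)}\big[r_l^\tau(S_j^\tau)-r_l^\tau(S_j^\tau\cap Z)\big]\le w_j|S_j^\tau\setminus Z|.$$

Thus every $\tau$ yields a profile.

Conditioning on $\mathbf T$ makes the inputs only slightly dependent. Indeed,

$$\sum_{l\in N(j)}H(X_{l,T_j}|\mathbf T)-H(X_{N(j),T_j}|\mathbf T)\overset{(a)}\le\sum_{l\in N(j)}H(X_l^n|\mathbf T)-H(X_{N(j)}^n|\mathbf T)\overset{(b)}\le Kn.\tag{11}$$

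Here (a) is data processing, for each $\tau$, applied to the divergence between a joint law and the product of its marginals. Step (b) follows from the independence of the inputs and $H(\mathbf T)\le Kn$. Using (6), the fact that conditioning reduces entropy, and (11), we obtain

$$\begin{aligned}H(V_j^n|F_j^n,X_j^n)&\ge L\,\mathbb E\big[\phi_j^{\mathbf T}(T_j)\big]-(K+1)n\\&\ge L\,\mathbb E\big[\phi_j^{\mathbf T}(S_j^{\mathbf T})\big]-(K+1)n.\end{aligned}\tag{12}$$

Given $F_j^n$, the sequence $V_j^n$ is determined by $\mathbf T$, the inputs of the users in $\{j\}\cup N(j)$ on $S_j^{\mathbf T}$, and its own symbols outside $S_j^{\mathbf T}$. Therefore

$$H(V_j^n|F_j^n)\le Kn+L\,\mathbb E\big[r_j^{\mathbf T}(S_j^{\mathbf T})+\phi_j^{\mathbf T}(S_j^{\mathbf T})\big].\tag{13}$$

Substitute (12) and (13) into (10), sum over $j$, and apply Fano's inequality. The result is

$$\mathcal C_{sum}\le L\theta+K(2K+1).\tag{14}$$

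Letting $L\to\infty$ proves the lemma. ■

An *$m$-fold blow-up* of a graph $G_0$ has $m$ copies of each vertex of $G_0$. Two copies are adjacent exactly when their originals are adjacent, and the copies may be numbered in any order. Blowing up does not change $\chi_f$.

***Theorem 2.*** *For every graph $G$,*

$$\rho(G)\ge\tfrac12\sqrt{\chi_f(G)}.\tag{15}$$

*If $G$ is an $m$-fold blow-up of $G_0$, then*

$$\frac{\chi_f(G_0)}{1+\chi_f(G_0)/m}\le\rho(G)\le\chi_f(G_0).\tag{16}$$

*Proof of Theorem 2)* Every graph is a 1-fold blow-up of itself, so we treat both statements together. Write $\chi=\chi_f(G_0)$. Choose rational weights on $G_0$, of total $\chi$, under which every independent set has weight at most one. Give each copy the weight of its original, so that $\sum_jw_j=m\chi$.

Consider a profile of value $R$, and define

$$x_{l,t}=r_l(S_l\cap[t])-r_l(S_l\cap[t-1]).$$

Then $0\le x_{l,t}\le w_l$, we have $x_{l,t}=0$ for $t\notin S_l$, and $\sum_{l,t}x_{l,t}=nR$. Submodularity gives $\sum_{t\in S}x_{l,t}\le r_l(S)$ for every $S$. Hence (8), with $Z=\emptyset$, implies

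$$\sum_{l\in N(j)}\sum_{t\in S_j}x_{l,t}\le nw_j.\tag{17}$$

Fix $p\in(0,1]$ and choose $t\in[n]$ uniformly. Given $t$, select at most one copy of each vertex of $G_0$, independently for different vertices. Copy $j$ is selected with probability $px_{j,t}/(mw_j)$, taken to be zero if $w_j=0$. The expected selected weight is $pR/m$.

For every adjacent pair $j<l$ of selected vertices, delete $l$. By (17), the expected deleted weight is at most

$$\frac{p^2}{m^2n}\sum_j\sum_{l\in N(j)}\sum_{t\in S_j}x_{l,t}\le\frac{p^2\chi}{m}.$$

The remaining vertices are copies of distinct, pairwise non-adjacent vertices of $G_0$, so their weight is at most one. Therefore $R\le m/p+p\chi$, and Lemma 4 gives

$$\rho(G)\ge\frac{m\chi}{m/p+p\chi}.$$

The choice $m=1$, $p=\chi^{-1/2}$ gives (15). The choice $p=1$, together with Theorem 1, gives (16). ■

***Remark 1.*** Suppose that the users fall into a fixed number of equally large classes, that (2) is assumed within each class, and that it is assumed between some pairs of classes. By (16), the worst-case ratio tends exactly to $\chi_f$ as the classes grow. In this limit no coding scheme has a better guarantee than serving the best subnetwork to which [5, Th. 2] applies.

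For typical graphs the bound (15) can be improved to the order of $\chi_f$.

***Theorem 3.*** *Let $k$ be a positive integer. Suppose that $G$ has an edge between $A$ and $A'$ whenever $|A|=|A'|=k$ and $\max A<\min A'$. Then*

$$\rho(G)\ge\frac{K}{5k-2}.\tag{18}$$

*Proof of Theorem 3)* Take all weights equal to one, fix a profile, and put $\lambda=3k-1$. For each $j$ we separate the times at which the later users carry little entropy from the other times. The construction is in the spirit of the principal partition of a polymatroid [17]. For $j=0,\dots,K$ let

$$\Phi_j(Z)=\lambda(n-|Z|)+\sum_{l>j}r_l(Z).$$

This function is submodular, so its minimizers are closed under union. Let $Z_j$ be the largest minimizer. Then $Z_K=[n]$. Submodularity of $\Phi_j$ and monotonicity of $r_j$ give

$$\begin{aligned}\Phi_j(Z_{j-1}\cup Z_j)-\Phi_j(Z_j)&\le\Phi_j(Z_{j-1})-\Phi_j(Z_{j-1}\cap Z_j)\\&\le\Phi_{j-1}(Z_{j-1})-\Phi_{j-1}(Z_{j-1}\cap Z_j)\le0.\end{aligned}$$

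Hence $Z_{j-1}\subseteq Z_j$. Write $D_j=Z_j\setminus Z_{j-1}$. We have

$$\sum_jr_j(S_j)\le\sum_jr_j(Z_j)+\sum_j|S_j\setminus Z_j|,\tag{19}$$

and we bound the two sums in turn.

For the first sum, note that

$$\Phi_{j-1}(Z_{j-1})=\Phi_j(Z_{j-1})+r_j(Z_{j-1})\ge\Phi_j(Z_j)+r_j(Z_{j-1}).$$

Summing over $j$ gives $\sum_jr_j(Z_{j-1})\le\Phi_0(Z_0)\le\Phi_0(\emptyset)=\lambda n$. Since $r_j(Z_j)\le r_j(Z_{j-1})+|D_j|$ and the $D_j$ are disjoint,

$$\sum_jr_j(Z_j)\le(\lambda+1)n=3kn.\tag{20}$$

For the second sum, the minimality of $\Phi_{i-1}(Z_{i-1})$ implies

$$\sum_{l\ge i}r_l(S|Z_{i-1})\ge\lambda|S|\quad\text{for all }S\subseteq D_i.$$

By the sum theorem, there are numbers $x_{l,t}\ge0$, for $l\ge i$ and $t\in D_i$, such that

$$\sum_{l\ge i}x_{l,t}=\lambda,\qquad\sum_{t\in S}x_{l,t}\le r_l(S|Z_{i-1})\quad\text{for all }S\subseteq D_i.\tag{21}$$

In particular, $x_{l,t}\le1$. Put $x_{l,t}=0$ for $l<i$ and $t\in D_i$. For any $S\subseteq[n]\setminus Z_j$ we then have

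$$\sum_{t\in S}x_{l,t}\le\sum_{i>j}r_l(S\cap D_i|Z_{i-1})\le\sum_{i>j}r_l\big(S\cap D_i\,\big|\,Z_j\cup(S\cap Z_{i-1})\big)=r_l(S|Z_j).\tag{22}$$

For $t\notin Z_j$ define $y_{j,t}=\sum_{l\in N(j)}x_{l,t}$, and call the pair $(j,t)$ *light* if $y_{j,t}<2$. By (22) and (8),

$$\sum_{t\in S_j\setminus Z_j}y_{j,t}\le|S_j\setminus Z_j|.$$

Thus $(j,t)$ is light for at least half of the times $t\in S_j\setminus Z_j$.

On the other hand, each time $t$ belongs to at most $k-1$ light pairs. To see this, let $t\in D_i$, and suppose that $(j,t)$ is light for all $j$ in a set $A$ of size $k$. Every $j\in A$ is smaller than $i$, because $t\notin Z_j$. By the hypothesis, at most $k-1$ users $l\ge i$ have no neighbor in $A$. Then (21) gives

$$\sum_{j\in A}y_{j,t}\ge\lambda-(k-1)=2k,$$

which contradicts lightness. Counting the light pairs, we conclude that

$$\sum_j|S_j\setminus Z_j|\le2(k-1)n.\tag{23}$$

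By (19), (20) and (23), every profile has value at most $5k-2$. Lemma 4 now gives (18). ■

***Corollary 2.*** *Fix $q\in(0,1)$ and put $a=1/(1-q)$. Keep (1), and omit each pairwise condition independently with probability $q$. Then, with probability tending to one as $K\to\infty$,*

$$\frac{K}{10\log_aK+3}\le\rho(G)\le(1+o(1))\frac{K}{2\log_aK}.\tag{24}$$

*Proof of Corollary 2)* Let $k=\lceil2\log_aK\rceil$. The hypothesis of Theorem 3 fails with probability at most $\binom K{2k}a^{-k^2}\le1/(2k)!$, which tends to zero. This proves the lower bound. By Bollobás [18], the chromatic number of $G$ is $(1+o(1))K/(2\log_aK)$ with probability tending to one. The upper bound follows from Theorem 1. ■

***Remark 2.*** The random graph has $\omega=O(\log K)$, so the clique example accounts for only a logarithmic ratio in (24).

The channels behind Theorem 3 can also be taken linear. Identify $\{0,1\}^L$ with a finite field and put $F_j(X_{N(j)})=\sum_{l\in N(j)}h_{jl}X_l$, with independent uniform gains that are drawn afresh in each use and known only to the receiver. These maps satisfy the assumption of Lemma 2, so (14) still holds. For $L\ge K^2$ it gives $\mathcal C_{sum}\le(5k+1)L$. Thus, on these fast-fading networks with a random triangular topology, serving one maximum independent set is with high probability within a factor $5+o(1)$ of the best code.

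These results might suggest that $\rho$ always has the order of $\chi_f$. The last theorem shows that it does not.

***Theorem 4.*** *For every $\delta>0$ there is a constant $c_\delta$ such that, for infinitely many $K$, some graph $G$ on $[K]$ satisfies*

$$\chi_f(G)\ge K^{1-\delta},\qquad\rho(G)\le c_\delta\sqrt K\,(\log K)^3.\tag{25}$$

*Consequently, no inequality $\rho\ge c\,\chi_f^{\gamma}$ with $c>0$ and $\gamma>1/2$ holds for all graphs.*

*Proof of Theorem 4)* Take $\Gamma$ and $Q_1,\dots,Q_h$ from Lemma 3. The $K=d^2$ users are the pairs $(u,s)\in[d]^2$, numbered in any order. We call $u$ the *row* of $(u,s)$. Two distinct users $(u,s)$ and $(u',s')$ are adjacent in $G$ in the following cases:

- $u=u'$, and $s,s'$ are adjacent in $\Gamma$;
- $u\ne u'$, and $s,s'$ are equal or non-adjacent in $\Gamma$.

An independent set of $G$ has at most $\alpha(\Gamma)$ users in each row. If one of its users is taken from each row that it meets, their second coordinates form a clique of $\Gamma$. Hence $\alpha(G)\le\alpha(\Gamma)\omega(\Gamma)\le d^\delta$, which proves the first inequality in (25).

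Now consider any channel in $\mathcal F(G)$. There is a $\beta>0$ such that $J=\{l:b_l\ge\beta\}$ satisfies

$$\beta|J|\ge\frac{\mathcal B}{1+\ln K}.\tag{26}$$

Otherwise the $i$-th largest $b_l$ would be less than $\mathcal B/(i(1+\ln K))$ for every $i$, contradicting $\sum_lb_l=\mathcal B$.

Each user in $J$ has one message of $n\beta/2$ bits. Transmission takes place in $h+d$ phases, with independent codebooks in different phases.

- In *listening phase* $i\in[h]$, of length $2hdn$, the users in $J\cap([d]\times Q_i)$ send their messages.
- In *row phase* $u\in[d]$, of length $n$, the users of $J$ in row $u$ send the same messages.

In each phase all other users are idle. We show that every receiver $j\in J$ recovers its message.

Call a listening phase *useful* for $j$ if all its active users in $N(j)$ lie in the row of $j$. If $j=(u,s)$ and $Q_i$ consists of neighbors of $s$, then phase $i$ is useful, by the definition of $G$. By Lemma 3, therefore, every user of $J\cap N(j)$ in the row of $j$ is active in some useful phase.

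Consider a useful phase $i$, and let $P$ be its set of active users in $\{j,\dots,K\}$. Each has rate $\sigma=\beta/(4hd)$ in this phase. Let $E_i$ be a minimizer of $f_j(E)-\sigma|E|$ over $E\subseteq P$ that has the largest size. Then

$$f_j(E_i)\le\sigma|E_i|,\qquad f_j(A|E_i)>\sigma|A|\quad\text{for all nonempty }A\subseteq P\setminus E_i.\tag{27}$$

By (5), receiver $j$ decodes all messages of $P\setminus E_i$.

Put $e=|E_i\cap M(j)|$. Usefulness gives $|E_i\cap N(j)|\le d$, so Lemma 1 and (27) imply $\beta e\le\sigma(d+e)$. Since $\sigma(d+1)<\beta$, this forces $e=0$. Consequently,

$$f_j(E_i)\le\sigma d=\frac{\beta}{4h}.\tag{28}$$

Let $E$ consist of the users of $J\cap N(j)$ in the row of $j$ that were decoded in no useful phase. This set is contained in the union of the $E_i$. Rank functions are subadditive, so (28) gives $f_j(E)\le\beta/4$.

In its own row phase, receiver $j$ treats $E$ as noise and knows the codewords of all other users in $N(j)$. Let $D$ be the set of active users in $M(j)$. It contains $j$, and each of its users has rate $\beta/2$. For every nonempty $A\subseteq D$, Lemma 1 gives

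$$f_j(A|E)\ge f_j(A)-f_j(E)\ge\beta|A|-\frac\beta4>\frac\beta2|A|.$$

By (5), receiver $j$ decodes $D$. A union bound over the receivers and phases shows that some choice of codebooks has vanishing error probability.

The total length is $(1+2h^2)dn$. With (26), we obtain

$$\mathcal C_{sum}\ge\frac{\beta|J|}{2(1+2h^2)d}\ge\frac{\mathcal B}{2(1+2h^2)\,d\,(1+\ln K)}.$$

Since $d=\sqrt K$ and $h\le c\log d$, this proves (25). The final claim follows by choosing $\delta$ with $\gamma(1-\delta)>1/2$. ■

## CONCLUSION

None of the pairwise conditions in the capacity theorem of [5] can be dropped, even when the chain conditions are kept. For discrete memoryless channels, the worst-case cost of dropping a set of them lies between $\frac12\sqrt{\chi_f}$ and $\chi_f$, and neither exponent can be improved. We determined the cost exactly for perfect graphs, in the limit for blow-ups, and within a factor $5+o(1)$ for random graphs of fixed density. Its exact value for an arbitrary fixed graph remains open, as does the corresponding question for scalar Gaussian channels.

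## Appendix A

Proof of Lemma 1

Let $l\in\{j,\dots,K\}\setminus A$ and $C=\{j,\dots,K\}\setminus(A\cup\{l\})$. The chain rule and the independence of the inputs give

$$f_j(\{l\}|A)=I(X_l;Y_j|X_C)=I(X_l;Y_j,X_C).$$

This quantity is nonnegative and nonincreasing in $A$, so $f_j$ is a rank function.

Now build a set $A$ by adding its elements in increasing order. When $l$ is added, $C$ contains all users larger than $l$. The increment is therefore at least $I(X_l;Y_j|X_{>l})$. For $l=j$ this equals $b_j$. For $l\in M(j)\setminus\{j\}$ it is at least $b_l$, by (2) with $U=X_l$. ■

## Appendix B

Proof of Lemma 2

Let $p$ be the distribution of $V^n$, let $p_S$ be that of $V_S$, and let $d_H$ denote Hamming distance. The left side of (6) equals

$$\mathbb E\Big[-\log\sum_{v^n}p(v^n)\,\mathbf 1\{F_t(v_t)=F_t(V_t)\text{ for all }t\}\Big].$$

By Jensen's inequality, applied to the maps with $V^n$ fixed, it is at least

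$$\mathbb E\Big[-\log\sum_{v^n}p(v^n)\,2^{-w\,d_H(v^n,V^n)}\Big].$$

Group the sequences $v^n$ according to the set $S$ on which they agree with $V^n$. This gives

$$\sum_{v^n}p(v^n)\,2^{-w\,d_H(v^n,V^n)}\le2^n\max_{S\subseteq[n]}p_S(V_S)\,2^{-w(n-|S|)}.$$

Let $T$ attain the maximum, with ties broken by a fixed rule. The left side of (6) is then at least

$$\mathbb E[-\log p_T(V_T)]+w\,\mathbb E[n-|T|]-n.$$

Finally, for each value $S$ of $T$, nonnegativity of divergence gives $\mathbb E[-\log p_S(V_S)\,|\,T=S]\ge H(V_S|T=S)$. ■

## Appendix C

Proof of Lemma 3

We take powers of the graph in [14] and use the rank argument of Haemers [19]. Choose distinct primes $p,q$ with $(p+q-2)/(pq-1)<\delta$. Then choose $r$ so large that $v=\binom r{pq-1}$ satisfies $(r+1)^{p+q-2}\le v^\delta$.

The vertices of $\Gamma_0$ are the subsets of $[r]$ of size $pq-1$. Two of them, $A$ and $A'$, are adjacent if $|A\cap A'|\not\equiv-1\pmod p$. For $\pi\in\{p,q\}$ define a matrix over $\mathbb F_\pi$ by

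$$W_\pi(A,A')=\prod_{i=0}^{\pi-2}\big(|A\cap A'|-i\big).$$

An entry is nonzero exactly when $|A\cap A'|\equiv-1\pmod\pi$. In particular, all diagonal entries are nonzero. The matrix is an entrywise product of $\pi-1$ matrices of rank at most $r+1$, so its rank is at most $(r+1)^{\pi-1}$.

The matrix $W_p$ vanishes on adjacent pairs. The matrix $W_q$ vanishes on distinct non-adjacent pairs, because no integer in $[0,pq-2]$ is congruent to $-1$ modulo both primes. Hence $\alpha(\Gamma_0)\le(r+1)^{q-1}$.

For $\ell\ge1$, let the vertices of $\Gamma$ be the $d=v^\ell$ sequences of $\ell$ vertices of $\Gamma_0$. Two sequences are adjacent if they are adjacent in at least one coordinate. Each coordinate projection of an independent set is independent, so $\alpha(\Gamma)\le(r+1)^{(q-1)\ell}$. On a clique of $\Gamma$, the tensor power $W_p^{\otimes\ell}$ is a nonsingular diagonal matrix, so $\omega(\Gamma)\le(r+1)^{(p-1)\ell}$. Thus $\alpha(\Gamma)\omega(\Gamma)\le d^\delta$.

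For each $i\in[\ell]$ and each vertex $A$ of $\Gamma_0$, let $Q_{i,A}$ be the set of sequences whose $i$-th coordinate is $A$. There are $h=\ell v=(v/\log v)\log d$ such sets. If $s$ and $s'$ are adjacent in coordinate $i$, then $Q_{i,s'_i}$ contains $s'$ and consists only of neighbors of $s$. ■

## REFERENCES

[1] J. Jose and S. Vishwanath, "Sum capacity of K user Gaussian degraded interference channels," *Proc. IEEE Inf. Theory Workshop*, 2010.

[2] D. Tuninetti, "K-user interference channels: General outer bound and sum-capacity for certain Gaussian channels," arXiv:1102.3235, 2011.

[3] V. R. Cadambe and S. A. Jafar, "Interference alignment and a noisy interference regime for many-to-one interference channels," arXiv:0912.3029, 2009.

[4] X. Qu, L. Fan, J. Chen, J. Wang, and Z. Dong, "Local stability of treating interference as noise: An explicit sum-capacity guarantee," arXiv:2611.35489, 2026.

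[5] R. K. Farsani and A. K. Khandani, "Novel techniques to derive capacity results for multi-user interference channels," arXiv:1702.05846, 2017.

[6] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Broadcasting with side information: Bounding and approximating the broadcast rate," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] S. A. Jafar, "Topological interference management through index coding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] A. Golovnev, O. Regev, and O. Weinstein, "The minrank of random graphs," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[9] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[10] N. Naderializadeh, A. El Gamal, and A. S. Avestimehr, "Fundamental limits of non-coherent interference alignment via matroid theory," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

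[11] N. Naderializadeh and A. S. Avestimehr, "Interference networks with no CSIT: Impact of topology," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] A. S. Motahari and A. K. Khandani, "To decode the interference or to consider it as noise," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] P. Frankl and R. M. Wilson, "Intersection theorems with geometric consequences," *Combinatorica*, vol. 1, 1981.

[14] N. Alon, "The Shannon capacity of a union," *Combinatorica*, vol. 18, 1998.

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[17] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[18] B. Bollobás, "The chromatic number of random graphs," *Combinatorica*, vol. 8, 1988.

[19] W. Haemers, "On some problems of Lovász concerning the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, 1979.
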